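# A Direct Proof of the Round-Robin Design Theorem for Distributed Estimation with $H_\infty$ Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns a directed network of observers which estimate the state of a linear time-invariant plant and poll their neighbours in Round-Robin order, with bounded polling intervals. Ugrinovskii and Fridman gave linear matrix inequalities whose feasibility yields observer gains ensuring exponential stability and a prescribed $H_\infty$ level of consensus. We give a short, self-contained proof of their theorem, with a misprinted transpose corrected. Both conclusions follow from one integral inequality which holds for arbitrary signals. No Lyapunov–Krasovskii functional, vector dissipativity argument or reciprocally convex lemma is used.

**Keywords:** Distributed estimation, consensus, Round-Robin protocol, sampled-data systems, integral quadratic constraints.

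## 1. Introduction

In distributed estimation, several sensors reconstruct the state of a plant although some of them cannot do so from their own measurements. They make up for this by exchanging estimates. The disagreement between the estimates is therefore a natural performance measure, and an $H_\infty$ theory for it was developed in [3].

Ugrinovskii and Fridman [1] extended this theory to networks in which each node reads one neighbour at a time, in cyclic order. Their main result, [1, Theorem 3], obtains the observer gains from linear matrix inequalities (LMIs). It was announced without proof in [2].

The proof in [1] follows the time-delay approach of [4]. A Lyapunov–Krasovskii functional is differentiated at each node. Its derivative is bounded by Jensen's inequality and the reciprocally convex lemma of [5], and the descriptor method [7, 8] turns the LMIs into a vector dissipation inequality. This is integrated using Wirtinger's inequality [6], and the final step is referred to [3]. Yu and Xiong [9] follow the same route in a related control problem, and a different proof of the reciprocally convex lemma appears in [10]. We know of no other proof of the design theorem.

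The objective of this paper is to prove the theorem directly from the quadratic form of the LMI.

The first contribution is an integral inequality for this form, Lemma 1, which makes no reference to the dynamics. It replaces the functionals, the three lemmas and the dissipativity theorem of [1]. In its proof, one line of Cauchy–Schwarz estimates does the work of Jensen's inequality and the reciprocally convex lemma.

The second contribution is to obtain both conclusions from that inequality. Applied to the estimation error $e$, it gives the $H_\infty$ bound. Applied to $\exp(\lambda t)e$, it gives exponential stability. The resulting Theorem 1 contains [1, Theorem 3], once a misprint in one block of the LMI is corrected (Remark 1). Its restrictions on the scalar parameters are weaker, and its weight on the initial state is no larger.

The techniques have a history. The LMIs, the descriptor term and the use of Wirtinger's inequality on each hold interval are taken from [1]. Describing delays and samplers by inequalities valid for all signals is the method of integral quadratic constraints [11]; see [12] for delays and [13, 14] for sample-and-hold operators. Exponential weighting is a classical route to decay estimates [15, 16]. What is new here is the short proof obtained by combining them.

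Section 2 states the problem, and Section 3 contains the lemma, the theorem and the proof of the theorem. Section 4 revisits the example of [1], and Section 5 concludes. The Appendix proves the lemma and lists the blocks of the LMI.

**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_2$ is the norm of $L_2[0,\infty)$. For $M=M'\ge0$ we write $\|x\|_M=(x'Mx)^{1/2}$. A *signal* is a locally absolutely continuous function whose derivative is locally square integrable. The symbol $\otimes$ denotes the Kronecker product, and $\mathbf 1$ is a column of ones. Empty sums are zero.

## 2. The problem formulation

### 2.1. Graph theory

The network is a directed graph without self-loops, with nodes $1,\dots,N$ and edge set $\mathcal E$. Node $i$ receives information from the ordered set $\mathcal V_i=\{j:(j,i)\in\mathcal E\}$. Its in-degree is $p_i$ and its out-degree is $q_i$.

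Let $\Pi$ move the last element of an ordered set to the front, and let $\nu_j^{k,i}$ be the position of $j$ in $\Pi^k(\mathcal V_i)$. Then $\nu_j^{k,i}\equiv\nu_j^{0,i}+k \pmod{p_i}$.

### 2.2. Distributed estimation with $H_\infty$ consensus

The plant and the measurements are

$$
\dot x=Ax+B_2w,\qquad y_i=C_ix+D_{2i}w+\bar D_{2i}v_i, \tag{1}
$$

where $x(t)\in\mathbf R^n$ and $w,v_i\in L_2[0,\infty)$. Put $\xi_i=[w'\ v_i']'$, $\xi=[\xi_1'\ \dots\ \xi_N']'$, $B=[B_2\ \ 0]$ and $D_i=[D_{2i}\ \ \bar D_{2i}]$.

Polling takes place at instants $0=t_0<t_1<\cdots$, with $t_k\to\infty$. Instants with negative indices only label the initial samples; they are nondecreasing and nonpositive, and may all be zero. Let $\tau_i$ be finite constants with

$$
t_{k+1}-t_{k-p_i+1}\le\tau_i\qquad(k\ge0), \tag{2}
$$

and let $\tau=\max_i\tau_i$. In [1], $\tau_i$ is the maximum of the left-hand side.

For $t\in[t_k,t_{k+1})$, the sample of node $j$ held at node $i$ was taken at time $s_{ij}(t)=t_{k-\nu_j^{k,i}+1}$. We need two properties of this schedule, both immediate from (2) and the congruence above.

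* **(P1)** As $j$ runs through $\mathcal V_i$, the time $s_{ij}(t)$ runs through $t_k,\dots,t_{k-p_i+1}$. These instants lie in $[t-\tau_i,t]$.
* **(P2)** For each edge $(j,i)$, the half-line $t\ge0$ is covered by disjoint *hold intervals* $[t_l,t_{l+p_i})$, $l\equiv1-\nu_j^{0,i}\pmod{p_i}$, of length at most $\tau_i$. On such an interval, $s_{ij}(t)=t_l$.

Given matrices $H_i$, the observers are

$$
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)+K_iH_i\sum_{j\in\mathcal V_i}\big(\hat x_j(s_{ij}(t))-\hat x_i(s_{ij}(t))\big). \tag{3}
$$

For $t\le0$ we take $\hat x_i=0$ and $x=x_0$. The errors $e_i=x-\hat x_i$ then equal $x_0$ for $t\le0$, and for $t\ge0$ they satisfy

$$
\dot e_i=(A-L_iC_i)e_i+(B-L_iD_i)\xi_i+K_iH_i\sum_{j\in\mathcal V_i}\big(e_j(s_{ij}(t))-e_i(s_{ij}(t))\big). \tag{4}
$$

On each $[t_k,t_{k+1})$ this is a linear ordinary differential equation with an $L_2$ input. Hence $e=(e_1,\dots,e_N)$ is a uniquely defined signal.

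**Definition 1.** Let $\gamma>0$. The gains $K_i,L_i$ solve the distributed estimation problem with weight $P=P'>0$ if the following two conditions hold.

(i) The system (4) with $\xi=0$ is exponentially stable. That is, there are $M,\lambda>0$ such that, for every initial time $\sigma\ge0$ and every continuous history on $[\sigma-\tau,\sigma]$,

$$
\|e(t)\|\le M\exp(-\lambda(t-\sigma))\max_{[\sigma-\tau,\sigma]}\|e\|\qquad(t\ge\sigma). \tag{5}
$$

(ii) For all $x_0$ and $\xi$,

$$
J(\xi):=\frac1N\sum_{(j,i)\in\mathcal E}\int_0^\infty\|e_j-e_i\|^2dt\le\gamma^2\Big(\|x_0\|_P^2+\frac1N\|\xi\|_2^2\Big). \tag{6}
$$

## 3. The main results

We describe the LMI of [1] through its quadratic form, beginning with the part which does not involve the plant. Consider symmetric $n\times n$ matrices $Y_i,R_i,S_i,W_i$, square matrices $G_i$ and real constants $\alpha_i,\pi_i$ such that

$$
Y_i>0,\quad S_i\ge0,\quad W_i\ge0,\quad
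\begin{bmatrix}R_i&G_i\\G_i'&R_i\end{bmatrix}\ge0,\quad
\alpha_i\ge0,\quad q_i\pi_i\le2\alpha_i. \tag{7}
$$

Write $\rho_i=\exp(-2\alpha_i\tau_i)\le1$ and $\theta_i=\sum_{j:\,i\in\mathcal V_j}\tau_j^2$.

Let $\zeta=(a,b,c,d,u,f)$, where $c=(c_1,\dots,c_{p_i})$, $u=(u_j)_{j\in\mathcal V_i}$ and $f=(f_j)_{j\in\mathcal V_i}$, and all blocks lie in $\mathbf R^n$. Put $c_0=b$, $c_{p_i+1}=d$, $\delta_\nu=c_\nu-c_{\nu+1}$ for $0\le\nu\le p_i$, and

$$
\psi_i=\sum_{\nu}\|\delta_\nu\|_{R_i}^2+\sum_{\mu\ne\nu}\delta_\mu'G_i\delta_\nu .
$$

Define the quadratic form

$$
\mathcal Q_i(\zeta)=2b'Y_i^{-1}a+\mathcal Q_i^J+\mathcal Q_i^\alpha+\mathcal Q_i^S+\mathcal Q_i^R+\mathcal Q_i^W, \tag{8}
$$

where the sums below are over $j\in\mathcal V_i$:

$$
\begin{aligned}
\mathcal Q_i^J&=\gamma^{-2}\Big((p_i+q_i)\|b\|^2-2b'\sum_j u_j\Big),\\
\mathcal Q_i^\alpha&=2\alpha_i\|b\|_{Y_i^{-1}}^2-\sum_j\pi_j\|u_j\|_{Y_j^{-1}}^2,\\
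\mathcal Q_i^S&=\|b\|_{S_i}^2-\rho_i\|d\|_{S_i}^2,\\
\mathcal Q_i^R&=\tau_i^2\|a\|_{R_i}^2-\rho_i\psi_i,\\
\mathcal Q_i^W&=\theta_i\|a\|_{W_i}^2-\frac{\pi^2}{4}\sum_j\|u_j-f_j\|_{W_j}^2 .
\end{aligned}
$$

For a signal $z=(z_1,\dots,z_N)$ and $t\in[t_k,t_{k+1})$, let $\zeta_i[z](t)$ be the vector with blocks

$$
a=\dot z_i(t),\quad b=z_i(t),\quad c_\nu=z_i(t_{k-\nu+1}),\quad d=z_i(t-\tau_i),\quad u_j=z_j(t),\quad f_j=z_j(s_{ij}(t)).
$$

After summation over the nodes and integration in time, the first two terms of (8) give the error energy and the disagreement. The other four are nonnegative up to initial terms. This is the content of the following lemma, which is proved in the Appendix.

**Lemma 1.** *Assume (2) and (7), and let $0\le\sigma\le T$. Every signal $z$ on $[\sigma-\tau,T]$ satisfies*

$$
\sum_i\|z_i(T)\|_{Y_i^{-1}}^2+\frac1{\gamma^2}\sum_{(j,i)\in\mathcal E}\int_\sigma^T\|z_j-z_i\|^2dt
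\le\beta_\sigma(z)+\sum_i\int_\sigma^T\mathcal Q_i(\zeta_i[z])\,dt, \tag{9}
$$

*where*

$$
\beta_\sigma(z)=\sum_i\Big(\|z_i(\sigma)\|_{Y_i^{-1}}^2+\rho_i\int_{\sigma-\tau_i}^\sigma\|z_i\|_{S_i}^2dt+\int_{\sigma-\tau}^\sigma\|\dot z_i\|_{\tau_i^2R_i+\theta_iW_i}^2dt\Big).
$$

The plant enters through the descriptor term. Given matrices $X_i,F_i,U_i$ and real constants $\epsilon_i,\bar\epsilon_i$, let $\bar\Xi_i$ be the symmetric matrix defined by

$$
\begin{bmatrix}\zeta\\g\end{bmatrix}'\bar\Xi_i\begin{bmatrix}\zeta\\g\end{bmatrix}
=\mathcal Q_i(\zeta)-\|g\|^2+2\Big(\epsilon_ia+b+\bar\epsilon_i\sum_jf_j\Big)'r_i, \tag{10}
$$

$$
r_i=-X_i'a+(X_i'A-U_iC_i)b+(X_i'B-U_iD_i)g+F_iH_i\Big(\sum_jf_j-\sum_{\nu=1}^{p_i}c_\nu\Big).
$$

This is the matrix $\bar\Xi_i$ of [1]. Its blocks are listed in Section 6.2 for comparison.

**Theorem 1.** *Assume (2). Suppose that (7) holds and $\bar\Xi_i<0$ for $i=1,\dots,N$. Then each $X_i$ is nonsingular, and the gains*

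$$
K_i=(X_i')^{-1}F_i,\qquad L_i=(X_i')^{-1}U_i \tag{11}
$$

*solve the problem in Definition 1 with the weight*

$$
P_0=\frac1N\sum_{i=1}^N\big(Y_i^{-1}+\tau_i\rho_iS_i\big).
$$

*In particular, if all $\alpha_i>0$, they solve it with the weight given in [1],*

$$
P=\frac1N\sum_{i=1}^N\Big(Y_i^{-1}+\frac{1-\exp(-2\alpha_i\tau_i)}{2\alpha_i}S_i\Big).
$$

*Proof.* Taking only $a\ne0$ in (10) gives $2\epsilon_ia'X_ia>0$, so $X_i$ is nonsingular. Choose $m\ge\kappa>0$ such that, for all $i$, we have $\bar\Xi_i\le-\kappa I$ and the symmetric matrix of $\mathcal Q_i$ has norm at most $m$.

Let $e$ solve (4), and put $\zeta=\zeta_i[e](t)$ and $g=\xi_i(t)$ in (10). By (P1) and (11), $r_i$ is $X_i'$ times the difference between the two sides of (4), so it vanishes. Thus, almost everywhere,

$$
\mathcal Q_i(\zeta_i[e])\le\|\xi_i\|^2-\kappa\|\zeta_i[e]\|^2. \tag{12}
$$

*Condition (ii).* Apply Lemma 1 with $z=e$ and $\sigma=0$. Since $e_i=x_0$ for $t\le0$, we have $\beta_0(e)=N\|x_0\|_{P_0}^2$. Using (12) and letting $T\to\infty$, we obtain

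$$
\gamma^{-2}NJ(\xi)\le N\|x_0\|_{P_0}^2+\|\xi\|_2^2 .
$$

This is (6) with the weight $P_0$. Also $P_0\le P$, because $\tau_i\rho_i\le\int_0^{\tau_i}\exp(-2\alpha_is)\,ds$.

*Condition (i).* Let $\xi=0$, let $e$ start at time $\sigma$, and put

$$
z(t)=\exp(\lambda(t-\sigma))e(t),\qquad \lambda=\frac{\kappa}{3m(1+\tau)}.
$$

For almost every $t\ge\sigma+\tau$,

$$
\zeta_i[z](t)=\exp(\lambda(t-\sigma))\,(I+E)\,\zeta_i[e](t).
$$

Here $I+E$ adds $\lambda b$ to the block $a$, and multiplies each other block by $\exp(-\lambda(t-s))$, where $s\in[t-\tau,t]$ is the time at which that block is evaluated. Hence $\|E\|\le\lambda(1+\tau)=\kappa/(3m)<1$. With $\zeta=\zeta_i[e](t)$, inequality (12) gives

$$
\mathcal Q_i((I+E)\zeta)\le\big(-\kappa+2m\|E\|+m\|E\|^2\big)\|\zeta\|^2\le0 .
$$

So $\mathcal Q_i(\zeta_i[z])\le0$, and Lemma 1 on $[\sigma+\tau,T]$ yields

$$
\sum_i\|z_i(T)\|_{Y_i^{-1}}^2\le\beta_{\sigma+\tau}(z)\qquad(T\ge\sigma+\tau). \tag{13}
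$$

The right-hand side involves only $z$ and $\dot z$ on $[\sigma,\sigma+\tau]$. By (4), there is a constant $\ell$ with $\|\dot e(t)\|\le\ell\max_{[t-\tau,t]}\|e\|$. Gronwall's inequality therefore bounds $z$ and $\dot z$ on $[\sigma,\sigma+\tau]$ by a constant times $\max_{[\sigma-\tau,\sigma]}\|e\|$, and the constant does not depend on $\sigma$. By (13), a bound of the same kind holds for $z$ on $[\sigma,\infty)$. This is (5). $\square$

**Remark 1.** The arXiv text of [1, Theorem 3] has two misprints.

* The block $\bar\Xi_{bf}$ contains $AX_i$ where $A'X_i$ is meant. The latter is what the substitution $Q_i=\bar\epsilon_iX_i$, made in the proof there, produces from $\Xi_{bf}$. We use the corrected block.
* The condition $0\ge\pi_i<2\alpha_iq_i^{-1}$ should read $0\le\pi_i<2\alpha_iq_i^{-1}$. Either version implies $q_i\pi_i\le2\alpha_i$, so (7) covers both.

Theorem 1 also admits $\alpha_i=0$, equality in $q_i\pi_i\le2\alpha_i$, and any real $\bar\epsilon_i$. Invertibility of $X_i$ need not be assumed, as was noticed in a similar setting in [9].

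**Remark 2.** The dissipativity argument in [1] ends with an inequality integrated over $[0,T]$. An inequality of that kind does not by itself force exponential decay. For instance, $V(t)=(1+t)^{-2}$ satisfies $V(T)+\int_0^TV\,dt\le V(0)$ for all $T\ge0$. The exponential weight supplies the further step. It can be used because Lemma 1 holds for all signals, whether or not they solve (4).

## 4. Example

Consider the three-node network of [1, Section 4], with $t_k=k\Delta$. There $\tau_1=\Delta$, $\tau_2=2\Delta$ and $\tau_3=0$. Node 2 polls node 1 at even multiples of $\Delta$ and node 3 at odd multiples, so the hold intervals on its two incoming edges have length $2\Delta$. Node 3 has no incoming edges; its blocks $c,u,f$ are absent and $\psi_3=0$.

The computations reported in [1] use $\alpha_i=0.1$, $\pi_i=2\alpha_i/(1+q_i)$ and $\bar\epsilon_i=0$. Theorem 1 applies to any feasible point with these parameters and gives the same gains and the same $\gamma$. The coefficient of $S_2$ in $P_0$ equals its coefficient in $P$ multiplied by $0.4\Delta/(\exp(0.4\Delta)-1)$. For $\Delta=0.2$ this factor is about $0.96$.

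## 5. Conclusions

The Round-Robin design theorem of [1] follows from one integral inequality for arbitrary signals. The inequality rests on counting edges, a shift of the time variable, and the inequalities of Cauchy–Schwarz and Wirtinger. When the LMIs are feasible, it gives the consensus bound for the estimation error and exponential stability for the weighted error.

## 6. Appendix

### 6.1. Proof of Lemma 1

We evaluate the terms of (8) at $\zeta_i[z](t)$, sum over $i$ and integrate over $[\sigma,T]$.

*The first three terms.* The term $2b'Y_i^{-1}a$ is the derivative of $\|z_i\|_{Y_i^{-1}}^2$. Node $i$ is the head of $p_i$ edges and the tail of $q_i$ edges, so

$$
\sum_i\mathcal Q_i^J=\frac1{\gamma^2}\sum_{(j,i)\in\mathcal E}\|z_j-z_i\|^2,\qquad
\sum_i\mathcal Q_i^\alpha=\sum_i(2\alpha_i-q_i\pi_i)\|z_i\|_{Y_i^{-1}}^2\ge0. \tag{14}
$$

*The term $\mathcal Q^S$.* Shifting the time variable and using $\rho_i\le1$ gives

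$$
\int_\sigma^T\mathcal Q_i^S\,dt\ge-\rho_i\int_{\sigma-\tau_i}^\sigma\|z_i\|_{S_i}^2dt. \tag{15}
$$

*The term $\mathcal Q^R$.* Apply the Cauchy–Schwarz inequality for the semidefinite block matrix in (7) to the vectors $(\delta_\mu,0)$ and $(0,\delta_\nu)$. It gives $\delta_\mu'G_i\delta_\nu\le\|\delta_\mu\|_{R_i}\|\delta_\nu\|_{R_i}$. By (P1), the $\delta_\nu$ are the increments of $z_i$ over a partition of $[t-\tau_i,t]$. Hence

$$
\psi_i\le\Big(\sum_\nu\|\delta_\nu\|_{R_i}\Big)^2\le\Big(\int_{t-\tau_i}^t\|\dot z_i\|_{R_i}\,ds\Big)^2\le\tau_i\int_{t-\tau_i}^t\|\dot z_i\|_{R_i}^2ds .
$$

Integrate in $t$. Each $s$ belongs to $[t-\tau_i,t]$ for a set of $t$ of length at most $\tau_i$. Since $\rho_i\le1$, it follows that

$$
\int_\sigma^T\mathcal Q_i^R\,dt\ge-\tau_i^2\int_{\sigma-\tau}^\sigma\|\dot z_i\|_{R_i}^2dt. \tag{16}
$$

*The term $\mathcal Q^W$.* We use Wirtinger's inequality [17, 6]: if $W\ge0$, $0\le s_1-s_0\le h$, $h>0$, and $\chi$ is a signal with $\chi(s_0)=0$, then

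$$
\frac{\pi^2}4\int_{s_0}^{s_1}\|\chi\|_W^2dt\le h^2\int_{s_0}^{s_1}\|\dot\chi\|_W^2dt. \tag{17}
$$

For completeness, here is its classical proof. Take $0<\omega<\pi/(2h)$ and $\phi(t)=\omega\tan(\omega(s_1-t))$. Then $\dot\phi=-\omega^2-\phi^2$, so

$$
\|\dot\chi\|_W^2-\omega^2\|\chi\|_W^2=\|\dot\chi-\phi\chi\|_W^2+\frac d{dt}\big(\phi\|\chi\|_W^2\big).
$$

The last term integrates to zero, because $\chi(s_0)=0$ and $\phi(s_1)=0$. Letting $\omega\uparrow\pi/(2h)$ gives (17).

Fix an edge $(j,i)$. Apply (17), with $\chi=z_j-z_j(t_l)$ and $h=\tau_i$, on each hold interval that meets $[\sigma,T]$, truncated on the right at $T$. By (P2), these intervals are disjoint, cover $[\sigma,T]$ and lie in $[\sigma-\tau,T]$. Therefore

$$
\frac{\pi^2}4\int_\sigma^T\|z_j(t)-z_j(s_{ij}(t))\|_{W_j}^2dt\le\tau_i^2\int_{\sigma-\tau}^T\|\dot z_j\|_{W_j}^2dt .
$$

When we sum over the edges, the coefficients $\tau_i^2$ on the edges leaving $j$ add up to $\theta_j$. Thus

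$$
\sum_i\int_\sigma^T\mathcal Q_i^W\,dt\ge-\sum_i\theta_i\int_{\sigma-\tau}^\sigma\|\dot z_i\|_{W_i}^2dt. \tag{18}
$$

Adding the integral of the first term of (8) to the contributions (14), (15), (16) and (18) gives (9). $\square$

### 6.2. The blocks of $\bar\Xi_i$

This subsection only identifies (10) with the matrix in [1]; the proofs above do not use it. Put

$$
\hat A=X_i'A-U_iC_i,\quad \hat B=X_i'B-U_iD_i,\quad \hat H=F_iH_i,\quad \Phi=\frac{\pi^2}4\operatorname{diag}(W_j)_{j\in\mathcal V_i}.
$$

Let $[\bar\Psi_{\mu\nu}]_{\mu,\nu=1}^3$ be the symmetric matrix of the form $\rho_i\psi_i$ in the variables $(b,c,d)$. In the notation of [1], it is $\exp(-2\alpha_i\tau_i)T_i'\Psi_iT_i$. Expanding (10) gives the following blocks on and above the diagonal; those not listed are zero.

$$
\begin{aligned}
\bar\Xi_{aa}&=\tau_i^2R_i+\theta_iW_i-\epsilon_i(X_i+X_i'), &
\bar\Xi_{ab}&=Y_i^{-1}-X_i+\epsilon_i\hat A,\\
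\bar\Xi_{ac}&=-\epsilon_i\mathbf 1'\otimes\hat H, &
\bar\Xi_{af}&=\mathbf 1'\otimes(\epsilon_i\hat H-\bar\epsilon_iX_i),\\
\bar\Xi_{ag}&=\epsilon_i\hat B, &
\bar\Xi_{bb}&=\tfrac{p_i+q_i}{\gamma^2}I+2\alpha_iY_i^{-1}+S_i-\bar\Psi_{11}+\hat A+\hat A',\\
\bar\Xi_{bc}&=-\bar\Psi_{12}-\mathbf 1'\otimes\hat H, &
\bar\Xi_{bd}&=-\bar\Psi_{13},\\
\bar\Xi_{bu}&=-\gamma^{-2}\mathbf 1'\otimes I, &
\bar\Xi_{bf}&=\mathbf 1'\otimes(\hat H+\bar\epsilon_i\hat A'),\\
\bar\Xi_{bg}&=\hat B, &
\bar\Xi_{cc}&=-\bar\Psi_{22},\\
\bar\Xi_{cd}&=-\bar\Psi_{23}, &
\bar\Xi_{cf}&=-\bar\epsilon_i\mathbf 1\mathbf 1'\otimes\hat H',\\
\bar\Xi_{dd}&=-\bar\Psi_{33}-\rho_iS_i, &
\bar\Xi_{uu}&=-\operatorname{diag}(\pi_jY_j^{-1})_{j\in\mathcal V_i}-\Phi,\\
\bar\Xi_{uf}&=\Phi, &
\bar\Xi_{ff}&=\bar\epsilon_i\mathbf 1\mathbf 1'\otimes(\hat H+\hat H')-\Phi,\\
\bar\Xi_{fg}&=\bar\epsilon_i\mathbf 1\otimes\hat B, &
\bar\Xi_{gg}&=-I.
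\end{aligned}
$$

These are the blocks in [1], where our index $u$ is called $e$, with $\bar\Xi_{bf}$ corrected as in Remark 1.
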